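# KEEPING THE VARIANCE: A SHORT PROOF THAT RIPPLE LOSES NO TRUE FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RIPPLE is a negative binomial factor model that is fitted by variational inference and then pruned by a signal-to-noise rule. Its authors prove that the pruned fit is consistent and loses no true factor. We give a shorter, elementary proof of both theorems, with the same rate, failure probability and correlation constant. The main observation is that a single likelihood comparison bounds both the estimation error and the loading-weighted variance of the scores. The rule discards a factor only when that variance dominates it, so pruning needs no separate analysis. An average over the parameter box replaces the covering and peeling argument, and a determinant replaces Hall's theorem. The proof makes no use of stationarity, so it also covers approximate maximizers of the objective.

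## 1 INTRODUCTION

Factor models for single-cell counts are often fitted with more factors than the data need, and the surplus is removed afterwards. In RIPPLE (Anonymous, 2026), a factor is kept when its fitted scores vary across cells by more than their variational uncertainty. The main theorem of that paper, its Theorem 2, says that this rule loses no true factor. It rests on an error bound, its Theorem 1. A proof faces three difficulties. (i) *The rule reads variances*, which an error bound for the fitted means does not control. (ii) *The dispersions are fitted*, so the noise must be bounded uniformly over them. (iii) *The counterparts must be distinct*, although one fitted factor can be the best match for several true ones.

Earlier results address neighboring problems. *Joint-likelihood theory* is the closest: Chen & Li (2022) obtain error bounds and consistent rank selection from a spectral-norm estimate, for a point estimator with a canonical link and an information criterion. *Variational contraction theory* bounds a loss averaged over the variational law (Alquier & Ridgway, 2020; Zhang & Gao, 2020). We borrow that viewpoint, although RIPPLE's point-estimated blocks and data-dependent penalty prevent a direct application. The only proof of RIPPLE's guarantees that we know is the original one. It treats (i) through a fixed-point equation for the variances, (ii) through a localized empirical-process bound with peeling, and (iii) by verifying Hall's condition.

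We replace each of the three arguments. For (i), we keep the variance term that Jensen's inequality would discard. To do so with only local curvature, we condition on the signs of the Gaussian scores, a classical device for comparing Gaussian and Rademacher averages (Ledoux & Talagrand, 1991, Chapter 4). For (ii), we subtract a quadratic from the noise, as in the offset method of Liang et al. (2015), and average its exponential over the parameter box. The passage from that average to a supremum is the shrunken-copy argument of Blum & Kalai (1999), which Lee et al. (2024) used for generalized linear models. For (iii), we delete the small correlations and expand a determinant, using the classical link between rank and distinct representatives (Edmonds, 1967). No lemma of the original paper is assumed.

### 1.1 Notation

Rows and columns of a matrix $M$ are $M_{i\cdot}$ and $M_{\cdot j}$, and $\sigma_k(M)$ is its $k$th largest singular value. The projector onto the orthogonal complement of its column space is $P_M^\perp$. Fitted objects carry a hat and true ones a superscript zero. We write $\operatorname{corr}$ for empirical correlation across cells.

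## 2 THE MODEL AND ITS SELECTION RULE

The count of gene $j\le p$ in cell $i\le n$ is modeled by

$$
Y_{ij}\sim \mathrm{NB}(e^{\eta_{ij}},e^{\xi_j}),\qquad \eta=X\beta+\gamma V^\top+W\alpha+O\mathbf 1_p^\top . \tag{1}
$$

The designs $X\in\mathbb R^{n\times H}$ and $V\in\mathbb R^{p\times G}$ and the offset $O\in\mathbb R^n$ are known. The scores are $W\in\mathbb R^{n\times L}$ and the loadings are $\alpha\in\mathbb R^{L\times p}$. The law with mean $\mu$ and dispersion $\theta$ has

$$
\log\mathrm{NB}(y\mid\mu,\theta)=\sum_{k=0}^{y-1}\log\frac{\theta+k}{k+1}+y\log\mu+\theta\log\theta-(y+\theta)\log(\mu+\theta). \tag{2}
$$

**The objective.** The priors are $W_{i\ell}\sim\mathcal N(0,1)$, $\alpha_{\ell j}\sim\mathcal N(0,\lambda_\ell^2)$, $\beta_{hj}\sim\mathcal N(0,\sigma_\beta^2)$ and a Gaussian for each $\xi_j$. A configuration $\phi$ consists of point estimates $(\lambda,\gamma)$ and a law $q$. Under $q$, the entries of $W,\alpha,\beta,\xi$ are independent Gaussians with means $m_\bullet$ and standard deviations $s_\bullet$. RIPPLE maximizes

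$$
\begin{aligned}
\mathcal L(\phi)&=\sum_{i,j}\mathbb E_q\log\mathrm{NB}(Y_{ij}\mid e^{\eta_{ij}},e^{\xi_j})-\mathrm{KL}_\xi-\mathrm{Pen}(\phi),\\
\mathrm{Pen}(\phi)&=\mathrm{KL}_W+\mathrm{KL}_\alpha+\mathrm{KL}_\beta+\sum_\ell\log(1+\lambda_\ell^2)+\lambda_g\|(I-A)m_W\|_F^2\ \ge 0 .
\end{aligned} \tag{3}
$$

Each $\mathrm{KL}$ term is the divergence of a block of $q$ from its prior, and $\lambda_g\ge0$. The graph matrix $A$ is nonnegative with unit row sums and may depend on $Y$.

**The active set.** Let $\widehat W,\widehat\alpha,\widehat\eta$ be the means of $W,\alpha,\eta$ under the fitted law. Let $\widehat s_{i\ell}$ be the fitted standard deviation of $W_{i\ell}$, and let $\widetilde W$ be $\widehat W$ with its columns centered. The rule keeps

$$
\widehat{\mathcal S}=\big\{\ell:\ \mathrm{SNR}_\ell:=\|\widetilde W_{\cdot\ell}\|^2/\|\widehat s_{\cdot\ell}\|^2>1\big\},\qquad L_{\rm active}=|\widehat{\mathcal S}|. \tag{4}
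$$

## 3 THE GUARANTEES

The guarantees concern the signal left after projecting out both designs. Its true, fitted and selected versions are

$$
M^{0\perp}=P_X^\perp W^0\alpha^0P_V^\perp,\qquad \widehat M^\perp=P_X^\perp\widehat W\widehat\alpha P_V^\perp,\qquad \widehat M^\perp_{\widehat{\mathcal S}}=\sum_{\ell\in\widehat{\mathcal S}}P_X^\perp\widehat W_{\cdot\ell}\widehat\alpha_{\ell\cdot}P_V^\perp .
$$

The true factors are the terms of the singular value decomposition $M^{0\perp}=\sum_{k\le L^0}d_ku_kv_k^\top$, with $d_1\ge\dots\ge d_{L^0}>0$. The selected span is $\widehat{\mathcal U}=\operatorname{span}\{P_X^\perp\widehat W_{\cdot\ell}:\ell\in\widehat{\mathcal S}\}$. Put $r=L+H+G$ and $\omega_{n,p}=r(n+p)\log(np)$, and define

$$
E=\|\widehat M^\perp-M^{0\perp}\|_F,\qquad E_S=\|\widehat M^\perp_{\widehat{\mathcal S}}-M^{0\perp}\|_F,\qquad Q=\sum_{\ell\le L}\|\widehat s_{\cdot\ell}\|^2\|\widehat\alpha_{\ell\cdot}\|^2 .
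$$

The assumptions are listed in Appendix A.2, and each follows from the original assumption with the same number.

**Theorem 1** (consistency before and after selection)**.** *Under Assumptions 1–4, with probability at least $1-C/(np)$,*

$$
\|\widehat\eta-\eta^0\|_F^2+Q\le C(\omega_{n,p}+\lambda_gn), \tag{5}
$$

*where $C$ does not depend on $n$, $p$ or $\lambda_g$. Moreover, for every realization of $Y$,*

$$
E\le\|\widehat\eta-\eta^0\|_F,\qquad E_S\le E+\sqrt{LQ}. \tag{6}
$$

*In particular, $E^2/(np)$ and $E_S^2/(np)$ tend to zero in probability for each fixed $\lambda_g$.*

The term $Q$ in (5) is our addition to the original statement. It carries the error bound through the selection step.

**Theorem 2** (no true factor is lost)**.** *Under Assumptions 1–5, with $\lambda_g$ fixed and $n,p\to\infty$:*

*(a) $\mathbb P(L_{\rm active}\ge L^0)\to1$;*

*(b) $\max_{k\le L^0}\operatorname{dist}(u_k,\widehat{\mathcal U})\xrightarrow{p}0$;*

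*(c) $\sum_{k>L^0}\sigma_k^2(\widehat M^\perp)/\|\widehat M^\perp\|_F^2\xrightarrow{p}0$, and here $d_1^2/\omega_{n,p}\to\infty$ may replace Assumption 5;*

*(d) with probability tending to one, there is an injection $\iota:\{1,\dots,L^0\}\to\widehat{\mathcal S}$ such that, for all $k$,*

$$
|\operatorname{corr}(u_k,\widehat W_{\cdot\iota(k)})|\ge\tau_{n,p}:=\frac{d_{L^0}}{4L^{3/2}C_WC_\alpha\sqrt{np}} .
$$

*Here $C_W$ and $C_\alpha$ are the entrywise bounds on the score and loading means. In the pervasive case $d_{L^0}^2\ge c_hnp$, the level $\tau_{n,p}$ is at least the constant $\sqrt{c_h}/(4L^{3/2}C_WC_\alpha)$.*

Appendix A.5 proves a deterministic form of all four parts.

## 4 DISCUSSION

The proof gives a direct reason why the rule is safe. A fit with a good objective value cannot be very uncertain about the scores of a factor with large loadings. A discarded factor varies less than its uncertainty, so it carries little signal.

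This reasoning uses only the value of the objective. If the fit falls short of the maximum by $\delta$, the same proof adds $C\delta$ to the right side of (5). Both theorems therefore hold whenever $\delta=O(\omega_{n,p})$, even if no gradient vanishes at the fit.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been formally verified.

## A THEORY

We take $n,p\ge2$. The letter $C$ stands for a constant, not always the same, determined by $(L,H,G,\sigma_\beta)$ and the fixed bounds below.

### A.1 Setting

**The feasible set.** In the feasible set $\Phi$, every entry of $m_W,m_\alpha,m_\beta,m_\xi,\gamma$ lies in a fixed bounded interval. We name the bounds $|m_{W_{i\ell}}|\le C_W$, $|m_{\alpha_{\ell j}}|\le C_\alpha$ and $m_{\xi_j}\ge\xi_{\min}$. The mean predictor satisfies $|\mathbb E_q\eta_{ij}|\le C_\eta$. Each standard deviation may take any positive value up to a fixed cap. All caps are at most $s_{\max}$, and those for $W,\alpha,\beta$ are at least $1$. The scales satisfy $0<\lambda_\ell\le\lambda_{\max}$, where $\lambda_{\max}^2\ge C_\alpha^2+1$. A loading row may also be *collapsed*: then $\lambda_\ell=0$, the row is zero under $q$, and its divergence is zero.

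**The comparison configuration.** We use the configuration $\widetilde\phi$ of Anonymous (2026). It has $(m_W,m_\alpha,m_\beta,\gamma)=(W^0,\alpha^0,\beta^0,\gamma^0)$. All variances of $W,\alpha,\beta$ equal $v=(n+p)^{-1}$, and $\lambda_\ell^2=\|\alpha^0_{\ell\cdot}\|^2/p+v$. The exception is that each zero row of $\alpha^0$ is collapsed and its score column is given the prior law. Such a factor contributes to neither $\eta$ nor $\mathrm{Pen}$. The law of $\xi$ is copied from the fit $\widehat\phi$. Under Assumption 2, $\widetilde\phi\in\Phi$.

### A.2 Assumptions

**Assumption 1** (model)**.** The counts are independent and follow (1) at parameters $(\beta^0,\gamma^0,W^0,\alpha^0,\xi^0)$, with $1\le L^0\le L$.

**Assumption 2** (bounds and growth)**.** These parameters lie in the intervals defining $\Phi$, and $|\eta^0_{ij}|\le C_\eta$. Limits are taken with $r$ fixed and $\log(np)=o(\min(n,p))$, so that $\omega_{n,p}=o(np)$.

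**Assumption 3** (designs)**.** $X$ and $V$ are nonrandom with uniformly bounded rows, and $\mathbf 1_n$ is a column of $X$.

**Assumption 4** (estimator)**.** $\widehat\phi\in\Phi$ and $\mathcal L(\widehat\phi)\ge\mathcal L(\widetilde\phi)$. Every maximizer of $\mathcal L$ over $\Phi$ qualifies.

**Assumption 5** (strength)**.** $d_{L^0}^2/\omega_{n,p}\to\infty$.

### A.3 Preliminary lemmas

Write $\psi(x)=(1+e^{-x})^{-1}$ and $\varepsilon_{ij}=Y_{ij}-e^{\eta^0_{ij}}$. For $\phi\in\Phi$, define

$$
g_{ij}(t)=\mathbb E_q\log\mathrm{NB}(Y_{ij}\mid e^t,e^{\xi_j}),\qquad w_{ij}=\mathbb E_q\,\psi(\xi_j-\eta^0_{ij}),\qquad \Delta=\mathbb E_q\eta-\eta^0 .
$$

Since $\xi$ and $\eta$ are independent under $q$, the likelihood term in (3) equals $\sum_{i,j}\mathbb E_q\,g_{ij}(\eta_{ij})$.

**Lemma 1** (slope and curvature)**.** *We have $g_{ij}'(\eta^0_{ij})=w_{ij}\varepsilon_{ij}$, and $0\le-g_{ij}''\le C(1+Y_{ij})$ on $\mathbb R$. On any interval $[-B,B]$ we have $-g_{ij}''\ge2\kappa_B$, where $\kappa_B=\frac14e^{-B}\psi(\xi_{\min}-B)^2$.*

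*Proof.* Let $f(t)=\log\mathrm{NB}(y\mid e^t,e^\xi)$. Differentiating (2) gives

$$
f'(t)=\psi(\xi-t)(y-e^t),\qquad -f''(t)=\frac{(y+e^\xi)e^{\xi+t}}{(e^\xi+e^t)^2}\in\Big[e^t\psi(\xi-t)^2,\ \frac{y+e^\xi}4\Big].
$$

Both derivatives are bounded by $y+e^\xi$ in absolute value, so we may differentiate under the Gaussian expectation. Now use $\mathbb E_qe^{\xi_j}\le C$ and $q(\xi_j\ge\xi_{\min})\ge\frac12$. □

**Lemma 2** (the noise, by averaging)**.** *Fix $a>0$, on which $C$ may depend. With probability at least $1-C/(np)$, we have $\sum_{i,j}Y_{ij}\le Cnp$ and*

$$
F:=\sum_{i,j}w_{ij}\varepsilon_{ij}\Delta_{ij}-a\|\Delta\|_F^2\le C\omega_{n,p}\qquad\text{for all }\phi\in\Phi .
$$

*Proof.* The counts are independent with bounded means and variances, so Chebyshev's inequality gives the first claim.

The function $F$ depends on $\phi$ only through $z=(m_\beta,\gamma,m_W,m_\alpha,m_\xi,s_\xi)$. Let $\mathcal B$ be the product of the closed intervals in which these $N\le3r(n+p)$ coordinates range, without the constraint on $\mathbb E_q\eta$. With $Z$ standard normal,

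$$
\Delta=X(m_\beta-\beta^0)+(\gamma-\gamma^0)V^\top+m_Wm_\alpha-W^0\alpha^0,\qquad w_{ij}=\mathbb E\,\psi(m_{\xi_j}+s_{\xi_j}Z-\eta^0_{ij}).
$$

On $\mathcal B$, therefore, $|\Delta_{ij}|\le C$ and $0\le w_{ij}\le1$, and both are $C$-Lipschitz in $\|z\|_\infty$. When the first claim holds, $F$ is thus $Cnp$-Lipschitz.

A centered $\mathrm{NB}(\mu,\theta)$ variable has cumulant generating function $-\theta\log\{1-\mu(e^x-1)/\theta\}-\mu x$. This function and its derivative vanish at $0$, and the true $(\mu,\theta)$ range over a compact subset of $(0,\infty)^2$. Hence there are constants $K,x_0>0$ with $\mathbb Ee^{x\varepsilon_{ij}}\le e^{Kx^2}$ for $|x|\le x_0$. Choose a constant $t\in(0,a/K]$ such that $t|\Delta_{ij}|\le x_0$ on $\mathcal B$. By independence, each fixed $z\in\mathcal B$ satisfies

$$
\mathbb Ee^{tF(z)}\le\exp\{(Kt^2-at)\|\Delta\|_F^2\}\le1 .
$$

Let $\rho$ be the uniform probability measure on $\mathcal B$. By Fubini's theorem and Markov's inequality, $\int e^{tF}d\rho\le np$ with probability at least $1-1/(np)$.

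Suppose both events occur, and take any $z\in\mathcal B$. The set $z+(\mathcal B-z)/(np)$ lies in $\mathcal B$ by convexity and has measure at least $(np)^{-N}$. Its diameter in the supremum norm is at most $C/(np)$, so $F\ge F(z)-C$ on it. Consequently

$$
np\ge(np)^{-N}e^{t(F(z)-C)},
$$

which gives $F(z)\le C+t^{-1}(N+1)\log(np)\le C\omega_{n,p}$. □

### A.4 Consistency before and after selection

*Proof of Theorem 1.* Set $B=C_\eta+LC_\alpha s_{\max}$ and $\kappa=\kappa_B$. Work on the event of Lemma 2 with $a=\kappa/2$, and evaluate $g_{ij},w_{ij},\Delta$ at the fit. The configurations $\widehat\phi$ and $\widetilde\phi$ share the law of $\xi$. They therefore share the functions $g_{ij}$ and the finite number

$$
\mathcal L_0=\sum_{i,j}g_{ij}(\eta^0_{ij})-\mathrm{KL}_\xi .
$$

*Step 1 (the comparison value).* Under $\widetilde\phi$, the predictor $\eta_{ij}$ has mean $\eta^0_{ij}$ and variance at most

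$$
v\|X_{i\cdot}\|^2+v\sum_\ell\{(W^0_{i\ell})^2+(\alpha^0_{\ell j})^2+v\}\le Cv .
$$

By Taylor's formula and Lemma 1, the likelihood term falls short of $\sum_{i,j} g_{ij}(\eta^0_{ij})$ by at most $Cv\sum_{i,j}(1+Y_{ij})\le Cn$.

The divergence of $\mathcal N(m,v)$ from $\mathcal N(0,\sigma^2)$ is $\frac12\{(m^2+v)/\sigma^2-1+\log(\sigma^2/v)\}$. Each entry of $W$ or $\beta$ thus costs at most $C\log(np)$. Each noncollapsed loading row costs $\frac p2\log(\lambda_\ell^2/v)\le Cp\log(np)$. The scale penalty is at most $C$, and the graph penalty is at most $4LC_W^2\lambda_gn$ because each row of $A$ is an average. Altogether,

$$
\mathcal L(\widetilde\phi)\ge\mathcal L_0-C(\omega_{n,p}+\lambda_gn). \tag{7}
$$

*Step 2 (keeping the variance).* Under the fitted law $q$, the signs $\zeta_{i\ell}=\operatorname{sign}(W_{i\ell}-\widehat W_{i\ell})$ are independent and uniform on $\{\pm1\}$. The blocks of $q$ are independent and $\mathbb E|Z|=\sqrt{2/\pi}$, so

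$$
T_{ij}:=\mathbb E_q[\eta_{ij}\mid\zeta]=\widehat\eta_{ij}+\sqrt{2/\pi}\,\sum_\ell\zeta_{i\ell}\,\widehat s_{i\ell}\,\widehat\alpha_{\ell j}\ \in[-B,B].
$$

Apply the conditional Jensen inequality, and then expand around $\eta^0_{ij}$ using Lemma 1:

$$
\mathbb E_q\,g_{ij}(\eta_{ij})\le\mathbb E_q\,g_{ij}(T_{ij})\le g_{ij}(\eta^0_{ij})+w_{ij}\varepsilon_{ij}\Delta_{ij}-\kappa\Big(\Delta_{ij}^2+\frac2\pi\sum_\ell\widehat s_{i\ell}^{\,2}\,\widehat\alpha_{\ell j}^2\Big).
$$

Sum over $(i,j)$. Lemma 2 and $\mathrm{Pen}\ge0$ give

$$
\mathcal L(\widehat\phi)\le\mathcal L_0+C\omega_{n,p}-\frac\kappa2\|\Delta\|_F^2-\frac{2\kappa}\pi Q. \tag{8}
$$

Since $\mathcal L(\widehat\phi)\ge\mathcal L(\widetilde\phi)$, the bounds (7) and (8) prove (5).

*Step 3 (projection and selection).* The projectors annihilate the design terms, so $\widehat M^\perp-M^{0\perp}=P_X^\perp\Delta P_V^\perp$ and $E\le\|\Delta\|_F$. They also annihilate the score means: $P_X^\perp\widehat W=P_X^\perp\widetilde W$. By the rule (4) and the Cauchy–Schwarz inequality,

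$$
\|\widehat M^\perp-\widehat M^\perp_{\widehat{\mathcal S}}\|_F\le\sum_{\ell\notin\widehat{\mathcal S}}\|\widetilde W_{\cdot\ell}\|\,\|\widehat\alpha_{\ell\cdot}\|\le\sum_{\ell\notin\widehat{\mathcal S}}\|\widehat s_{\cdot\ell}\|\,\|\widehat\alpha_{\ell\cdot}\|\le\sqrt{LQ}.
$$

This proves (6). Consistency follows because $\omega_{n,p}+\lambda_gn=o(np)$. □

### A.5 Selection: the span and the distinct counterparts

Write the singular value decomposition as $M^{0\perp}=UDV_0^\top$, with $D=\operatorname{diag}(d_1,\dots,d_{L^0})$. Let $\Pi$ be the orthogonal projector onto $\widehat{\mathcal U}$.

**Theorem 2** (deterministic form)**.** *Every fit in $\Phi$ satisfies the following.*

*(i) $\max_k\operatorname{dist}(u_k,\widehat{\mathcal U})\le\|(I-\Pi)UU^\top\|_{\rm op}\le\|(I-\Pi)UU^\top\|_F\le E_S/d_{L^0}$.*

*(ii) If $E_S<d_{L^0}$, then $\Pi$ is injective on $\operatorname{col}(U)$ and $L_{\rm active}\ge\dim\widehat{\mathcal U}\ge L^0$.*

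*(iii) $\sum_{k>L^0}\sigma_k^2(\widehat M^\perp)\le E^2$. If $E<d_1$, the ratio of this sum to $\|\widehat M^\perp\|_F^2$ is at most $E^2/(d_1-E)^2$.*

*(iv) If $\tau>0$ and $E_S+L^{3/2}C_WC_\alpha\tau\sqrt{np}<d_{L^0}$, then some injection $\iota:\{1,\dots,L^0\}\to\widehat{\mathcal S}$ has $|\operatorname{corr}(u_k,\widehat W_{\cdot\iota(k)})|\ge\tau$ for all $k$.*

*Proof.* (i) The columns of $\widehat M^\perp_{\widehat{\mathcal S}}$ lie in $\widehat{\mathcal U}$, so

$$
(I-\Pi)UU^\top=(I-\Pi)\big(M^{0\perp}-\widehat M^\perp_{\widehat{\mathcal S}}\big)V_0D^{-1}U^\top .
$$

The right side has Frobenius norm at most $E_S/d_{L^0}$, and the left side maps $u_k$ to $(I-\Pi)u_k$.

(ii) A unit vector in $\operatorname{col}(U)\cap\ker\Pi$ would make the operator norm in (i) at least $1$. The space $\widehat{\mathcal U}$ is spanned by $L_{\rm active}$ vectors.

(iii) By the theorem of Eckart & Young (1936), $\sum_{k>L^0}\sigma_k^2(\widehat M^\perp)$ is the squared Frobenius distance from $\widehat M^\perp$ to the matrices of rank at most $L^0$. These include $M^{0\perp}$. Also, $\|\widehat M^\perp\|_F\ge d_1-E$.

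(iv) Each $u_k$ is orthogonal to $\mathbf 1_n$, and $\widetilde W_{\cdot\ell}\ne0$ for $\ell\in\widehat{\mathcal S}$. The $L^0\times L_{\rm active}$ matrix of correlations therefore has entries $R_{k\ell}=u_k^\top\widetilde W_{\cdot\ell}/\|\widetilde W_{\cdot\ell}\|$. Let $\Gamma$ have rows $\|\widetilde W_{\cdot\ell}\|\,\widehat\alpha_{\ell\cdot}V_0$ for $\ell\in\widehat{\mathcal S}$. Since $P_X^\perp U=U$ and $P_V^\perp V_0=V_0$,

$$
R\Gamma=U^\top\widehat M^\perp_{\widehat{\mathcal S}}V_0,\qquad\|R\Gamma-D\|_F\le E_S,\qquad\|\Gamma\|_F\le\sqrt L\,C_WC_\alpha\sqrt{np}.
$$

Form $R_\tau$ from $R$ by setting to zero every entry of absolute value below $\tau$. Then $\|R_\tau-R\|_F\le L\tau$, and so

$$
\|R_\tau\Gamma-D\|_F\le E_S+L^{3/2}C_WC_\alpha\tau\sqrt{np}<d_{L^0}.
$$

Thus $R_\tau\Gamma$ is invertible. It follows that $R_\tau$ has full row rank, and hence a nonzero $L^0\times L^0$ minor. Some term $\pm\prod_k(R_\tau)_{k,\iota(k)}$ in the expansion of that determinant is nonzero, and this $\iota$ is the required injection.

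*The limits in Section 3.* Theorem 1 gives $E,E_S=O_{\mathbb P}(\sqrt{\omega_{n,p}})$. Under Assumption 5, $E_S/d_{L^0}\xrightarrow{p}0$. Parts (a) and (b) then follow from (ii) and (i). Part (c) follows from (iii) as soon as $d_1^2/\omega_{n,p}\to\infty$. For part (d), take $\tau=\tau_{n,p}$ in (iv), whose hypothesis becomes $E_S<\frac34d_{L^0}$. □

### A.6 Relation to the original proof

We retain the comparison configuration of Anonymous (2026), including its device of copying the fitted dispersions. The slope and curvature calculation, the projection step, and the arguments for (i)–(iii) are also theirs in substance. The remaining steps change as follows.

| Task | Original proof | This proof |
|---|---|---|
| Discarded factors | Stationarity, Price's theorem and truncated Gaussian moments (their Remark 1 and Lemmas 5–6) | The term $Q$ in (8) |
| Uniform noise bound | Bernstein's inequality, a net restricted to shells, and dyadic peeling (their Lemma 9 and Steps 3–4) | Markov's inequality for one integral |
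| Distinct counterparts | Hall's theorem, with two applications of Weyl's inequality for each subset | One nonzero minor |

**Remark 1** (the original finite-sample constant)**.** The original appendix also assumes stationarity in the score variances, and writes two finite-sample statements with $E+L\sqrt{n/c_\star}$ as a bound for $E_S$. The proofs above do not need this bound, but it can be recovered from (6) by a short version of their Lemma 5.

Let $J_{i\ell}=-\sum_j\mathbb E_q[\alpha_{\ell j}^2g_{ij}''(\eta_{ij})]$, and let $c_\star>0$ be any constant with $J_{i\ell}\ge c_\star\|\widehat\alpha_{\ell\cdot}\|^2$. Their constant has this property by definition. To see directly that one exists, use $\mathbb E_q\eta_{ij}^2\le C$ to choose a constant $B'$ with $q(|\eta_{ij}|>B')\le\frac14$. Since $q(|\alpha_{\ell j}|\ge|\widehat\alpha_{\ell j}|)\ge\frac12$, Lemma 1 allows $c_\star=\kappa_{B'}/2$.

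Now write $W_{i\ell}=\widehat W_{i\ell}+sZ$ with $s=\widehat s_{i\ell}$. Gaussian integration by parts gives $\partial\mathcal L/\partial s=-sJ_{i\ell}-s+1/s$, so stationarity implies $s^2J_{i\ell}\le1$. Hence $Q\le Ln/c_\star$, and (6) gives $E_S\le E+L\sqrt{n/c_\star}$. This yields their Theorem 1(b). It also shows that the finite-sample hypotheses of their Theorem 2(d) imply the hypothesis of (iv).

### A.7 Scope

The limits of the original theorems remain. We prove no bound on over-selection, the designs must not be computed from the counts, and the rate keeps its logarithm. We also do not show that a particular optimization algorithm reaches Assumption 4.
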